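# Lazy Spring Pricing for High-Accuracy Optimal Transport in Õ(nm) Time and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose Lazy Spring Pricing (LSP), a randomized method for optimal transport with costs evaluated on demand. For marginals of sizes $n$ and $m$, LSP finds an $\varepsilon$-solution in $nm\,\mathrm{polylog}((n+m)\|C\|_\infty/\varepsilon)$ operations and $O(n+m)$ words. The linear-space guarantee of Burns and Liang for Log-Averaged Mirror Prox is $\widetilde O(\|C\|_\infty nm\varepsilon^{-1})$, so the dependence on accuracy improves exponentially with the same storage. The space bound hides no logarithmic factors. The time bound holds for every ratio $n/m$ and is optimal up to logarithmic factors at high accuracy. Polynomially bounded integer instances are solved exactly within the same bounds.

## 1 Introduction

Let $r\in\mathbb R^n$ and $c\in\mathbb R^m$ be probability vectors, let $\Pi(r,c)$ be their set of couplings, and let $C\in\mathbb R_+^{n\times m}$. Optimal transport (OT) asks for

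$$\mathrm{OPT}=\min_{X\in\Pi(r,c)}\langle C,X\rangle. \tag{1}$$

When a kernel supplies the entries of $C$, both the input and an optimal vertex occupy linear space. Algorithms that stay within this space have been much slower than those that do not. Sinkhorn's algorithm takes $\widetilde O(\|C\|_\infty^2nm\varepsilon^{-2})$ operations [9]. Burns and Liang [5] obtain $\widetilde O(\|C\|_\infty nm\varepsilon^{-1})$ with Log-Averaged Mirror Prox (LAMP), a linear-space implementation of [19]; see also [2]. Minimum-cost flow algorithms [3, 6, 23] depend polylogarithmically on $1/\varepsilon$, but store all $nm$ arcs. The high-accuracy method of [4] uses $\widetilde O((n+m)^{3/2})$ space and $\widetilde O(nm(n+m))$ time. Our contributions are as follows.

1. We solve (1) in $\widetilde O(nm)$ operations, with polylogarithmic dependence on the accuracy, and $O(n+m)$ words (Theorem 3.4). The main tool is a sparse network whose dual prices are stable enough that only $\widetilde O(nm)$ reduced costs need to be examined.
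2. For $n\gg m$, we run this network on $O(m)$ nodes and update it in weighted batches. This gives time $\widetilde O(nm)$ rather than $\widetilde O(n^2)$ (Proposition 3.2).
3. For comparable $n$ and $m$, we run it on only $(n+m)/\mathrm{polylog}$ nodes. This removes all logarithmic factors from the storage (Proposition 3.3).

The appendices contain a comparison with earlier methods and the proofs.

## 2 Preliminaries

Assume $n\ge m$ and put $N=n+m$. We scale so that $\|C\|_\infty=1$ and assume $\varepsilon\le1/2$. Let $\Lambda$ be the least power of two that is at least $\max\{\Lambda_0,\log_2(N/\varepsilon)\}$, where $\Lambda_0$ is a large absolute constant. The notation $\widetilde O$ hides powers of $\Lambda$. A word has $O(\Lambda)$ bits, and evaluating an entry of $C$ is one operation.

We write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$, $H$ for entropy, and $\mathrm{TV}$ for total variation distance. The marginals of a matrix $X$ are $\mathbf r(X)$ and $\mathbf c(X)$.

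### 2.1 Optimal Transport

The *gap* of a feasible solution is its cost minus OPT. An $\varepsilon$-solution is a coupling with gap at most $\varepsilon$. We use a sparse form of the rounding in [1].

**Lemma 2.1.** *Let $X\ge0$ have total mass one and $O(N)$ nonzero entries. In $O(Nm)$ operations and $O(N)$ space one can find a coupling $\mathrm{Round}(X)$, supported on a forest, of cost at most*
$$\langle C,X\rangle+\tfrac12\|\mathbf r(X)-r\|_1+\tfrac12\|\mathbf c(X)-c\|_1.$$

We first replace the costs and marginals by nearby multiples of $2^{-2\Lambda}$, preserving total mass. By Lemma 2.1, it suffices to solve this instance to accuracy $\varepsilon/2$ and round back. Only these first and last steps do arithmetic on the original input numbers.

### 2.2 Flow Formulation and Subroutines

Regard the rows and columns as $N$ vertices. Let $\chi(u,v)=C_{uv}$ when $u$ is a row and $v$ is a column, and let $\chi(u,v)=1$ for all other ordered pairs. A *transport flow* is a nonnegative flow with supplies $r$ and demands $c$.

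Every row-to-column path with more than one arc costs at least 1. Path decomposition therefore turns a transport flow with $O(N)$ arcs into a coupling of no greater cost, in $O(N^2)$ operations and $O(N)$ space.

We use two known subroutines.

**Theorem 2.2** (Wice [23, Theorem 2.1]). *Consider a feasible minimum-cost flow problem on a multigraph with $V$ vertices, $E$ arcs and integer data of magnitude at most $W$. An integral optimal flow and integral prices certifying it can be found in expected time $(V+E)\log^{O(1)}(V+W)$.*

**Theorem 2.3** (Indyk [13]). *Let $A$ have $O(\log(1/\zeta))$ rows of independent standard Cauchy entries. For any fixed $x$, the median of the $|(Ax)_i|$ lies in $(1\pm\frac18)\|x\|_1$ with probability at least $1-\zeta$.*

## 3 Lazy Spring Pricing

LSP repeatedly halves an upper bound $G\in[\varepsilon/2,1]$ on the gap. Each halving uses polylogarithmically many *runs* of an auxiliary network. A run either makes progress or certifies that the gap is at most $G/2$.

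### 3.1 Springs as a Source of Stable Prices

A spring is an arc with a penalty for leaving its nominal flow. At optimality, its flow nearly determines the price difference between its ends. We use random walks along springs to detect when other price differences may have changed.

Set
$$h=256\Lambda,\qquad \sigma=\frac1{64h},\qquad \kappa=\frac{\sigma}{32h},\qquad \Gamma=\frac8\kappa,\qquad L=8\Lambda\Gamma .$$
A run has $K\le2N$ nodes, some initially unused, and a power-of-two unit $\mu\in[2^{-3\Lambda},1]$. Put $T=16hLK$. For each *layer* $l=1,\dots,L$, put
$$\tau_l=\frac8\sigma\,2^{-\lceil l/\Gamma\rceil},\qquad q_l=\frac{\mu}{\tau_l}.$$
Then $\sigma\tau_1=4$ and $q_L\ge16N$.

**Arcs.** An arc $a$ has a cost $\chi_a$, a capacity and a flow $f_a\ge0$. With $b$ the vector of net inflows, the *saving* is
$$S=-\sum_a\chi_af_a-\|b\|_1.$$
Given prices $y$, an arc from $v$ to $v'$ has reduced cost $s_a=\chi_a+y_v-y_{v'}$.

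A *spring* in layer $l$ has a weight $\omega_a\le1$, capacity $2\omega_aq_l$ and strain $z_a=f_a/(\omega_aq_l)-1$. Other arcs are *plain*. The caller may freeze the flow on a plain arc. Let $\psi$ interpolate $z^2/2$ linearly between multiples of $\kappa$, and define
$$\Psi=-S/\mu+\sum_{\text{intact springs }a}\omega_a\psi(z_a).$$

**Walks.** In each layer, each node $v$ has a counter, initially zero, and the law of a random walk $W_v$ starting at $v$. The walk is initially empty and may cross springs in either direction. Let $p_v$ be the law of its endpoint.

A randomized test declares some pairs *close* in a layer. Close pairs have $\mathrm{TV}(p_v,p_{v'})\le1/2$, and the other pairs have $\mathrm{TV}(p_v,p_{v'})\ge1/4$. The *level* of two distinct nodes is the first layer in which they are not close. We verify in each application that this layer exists.

**Requests.** A request is a new arc with a weight $\omega_a$ and a layer $l$ no greater than the level of its ends. There are two kinds:

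- A spring requires that $l$ equal the level and that $s_a\le\sigma\tau_l$.
- An *offer* is a plain arc of capacity $\omega_aq_l$ with $s_a\le0$. Its *profit* is $-s_a$ times its capacity, measured when it is requested. A loop may be offered with any capacity and weight zero.

A batch is *admissible* if its total weight is at most 1 and its spring weight plus its profit divided by $\mu$ is at least 1.

**Algorithm 1 (one round).** The input is an admissible batch and any additional plain arcs.

1. Add the arcs. Minimize $\Psi+\kappa\sum_a\omega_a|z_a-z_a^{\rm old}|$, where the sum is over old intact springs. Let $y$ be optimal prices.
2. *Break* each intact spring with $|z_a|\ge1/2$. It becomes plain.
3. In each layer, add to the counter of $v$ the weight of its new springs and
$$\mathbb E\sum_{a\in W_v}\big(|z_a-z_a^{\rm old}|/\kappa+\mathbf 1[a\text{ has just broken}]\big).$$
Only springs that were intact before the round contribute to this expectation.
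4. Update all walks simultaneously. For each new spring $a$ joining $v$ and $v'$, the new $W_v$ in its layer crosses $a$ and follows the old $W_{v'}$ with probability $\omega_a/2$. With the remaining probability it follows the old $W_v$.
5. The *defect* of $W_v$ is $\mathbb E[\,|W_v|/h+\#\{\text{broken springs on }W_v\}]$. If it is at least $1/8$, reset $W_v$ to the empty walk.
6. If a walk was reset or its counter is at least $1/32$, *flag* its node and zero that counter. Redraw the closeness test.

A run starts with no arcs and $y=0$. It *succeeds*, and stops, as soon as $S\ge\mu LK$.

**Proposition 3.1.** *If the closeness tests are correct, (a)–(d) hold after each round.*

*(a) A run that performs $T$ rounds succeeds. Also $S\ge J-\mu LK/2$, where $J$ is the total profit so far.*

*(b) We have $\|y\|_\infty\le1$ and $-S=\sum_as_af_a$. An unfrozen arc created as a spring has $s_af_a\le\mu\omega_a$. Any other unfrozen arc has $s_af_a\le0$, and is full if $s_a<0$.*

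*(c) Suppose $v,v'$ had level $l$ at some time and neither has been flagged since. Then $y_v-y_{v'}$ has since changed by at most $\sigma\tau_l$.*

*(d) There are $\widetilde O(K)$ flags before the successful round.*

*Moreover:*

*(e) There is a power of two $Q=\Lambda^{O(1)}$ such that a run with $E$ arcs uses $(K+E)Q$ words and $(K+E)Q$ operations per round. Computing a level takes $Q$ operations. Each round's randomized steps fail with probability at most $2^{-10\Lambda}$.*

Both algorithms below examine potential arcs, called *options*, from a queue. An option leaves the queue when it is *settled*. It enters when it is created, and returns whenever a node at one of its ends is flagged or replaced. The run ends on success or when the queue is empty.

### 3.2 From Springs to Rectangular OT

Put $P=hLQ$ and suppose $n\ge64Pm$. Let $X$ be a forest-supported coupling with gap at most $G$. Set
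$$K=4m,\qquad \mu=\lfloor G/(100LTQ)\rfloor_2,$$
and let $\omega_0\le1$ be the least power of two that is at least $TQ/n$.

Each node in use is a copy of a column, starting with one copy of each. A *parcel* is an amount of mass from one row, placed at a node. Parcels of column $j$ go to its newest copy. Another copy is opened when that one holds $\lceil n/m\rceil$ parcels. The initial parcels are the positive entries of $X$.

A parcel from row $i$ at a copy of $j$ has an option to every other open node. The cost is $C_{ij'}-C_{ij}$ if that node is a copy of $j'$.

A parcel of initial mass $w$ may request total weight $w/(2Lq_l)$ in each layer $l$. This budget is *exhausted* when less than $\omega_0$ remains. Thus the arcs of a parcel have total capacity at most $w$.

**Algorithm 2 (rectangular halving).**

1. Examine an option, with level $l$ and reduced cost $s$.
   - If $s\ge\sigma\tau_l$, settle it.
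   - If $-\tau_l<s<\sigma\tau_l$, request a spring in layer $l'=l$.
   - If $s\le-\tau_l$, request an offer in a layer $l'\le l$ with $\tau_{l'}\le-s<2\tau_{l'}$.

   Give the request the largest weight in $\omega_0\mathbb Z$ allowed by its budget and the batch limit of 1, omitting it if this weight is zero. Settle the option if its budget in layer $l'$ is then exhausted.
2. When the batch has weight 1, perform a round and freeze all plain arcs. Each newly frozen flow becomes a parcel of the column at its head. Repeat Steps 1–2 until the run ends, and discard any incomplete batch.
3. Apply all flows to $X$ to obtain $X'$. If $\mathrm{Round}(X')$ is cheaper than $X$ by at least $\mu LK$, replace $X$ by it and start another run. Otherwise return $X$.

**Proposition 3.2.** *Unless a randomized step fails, Algorithm 2 returns a coupling with gap at most $G/2$, using $\widetilde O(nm)$ operations and $O(N)$ words.*

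### 3.3 From Springs to Strictly Linear Space

When $n$ and $m$ are comparable, one node per column is too many. We instead group vertices along a spanning tree that carries part of the flow. If a tree arc is too light for a request, we reward flow that will eventually strengthen the tree.

Suppose $N\ge2P^2$, and set
$$K=\lceil10N/P\rceil,\quad D=512PhL,\quad \delta=\frac1{64\Lambda},\quad \beta=\frac{\delta}{16P^2},\quad \gamma=\frac{\beta}{32P^2D^2},$$
$$\nu=\lfloor G/(50N)\rfloor_2,\qquad g_0=\delta\nu/8,\qquad \mu=\frac{\beta\gamma\nu}{64PL}.$$

**Stored flow.** We store a transport flow $x$ as a list of arcs, with parallel arcs allowed. A *grade* is a power of two that is at least $g_0$. There are three kinds of stored arcs.

- *Struts* form a forest $F$. A strut has a grade $g_a$ and amount $x_a=g_a(1+d_a)$. We write $F_{>g}$ and $F_{\ge g}$ for the subforests selected by grade.
- A *seed* has a grade $g_e$, amount $x_e\le2g_e$, and one end designated as its *owner*. It must be *valid*: the owner's component in $F_{>g_e}$ has at most $P$ vertices and misses the other end. No vertex owns more than $P$ seeds.
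- The remaining arcs are *loose*.

Forests and cycles are understood without orientations. Progress is measured by
$$\Phi=\frac{\mathrm{cost}(x)}\nu+\sum_{\text{struts}}\Big(\frac{d_a^2}2-\delta\log_2\frac{2g_a}{g_0}\Big)-\beta\sum_{\text{seeds}}\frac{x_e}{g_e}. \tag{2}$$

To *tidy* the flow, repeatedly make the first applicable move below, deleting empty non-strut arcs.

- **(T1)** Make a strut with $|d_a|\ge1/2$ loose.
- **(T2)** Push flow around a cycle of loose arcs, without increasing cost, until an arc empties.
- **(T3)** Take a grade $g$ and a non-strut of amount at least $g$ whose ends are separated in $F_{\ge g}$. Split off amount $g$ as a strut of grade $g$, leaving the rest loose. If this closes a cycle in $F$, make a lowest-grade strut on that cycle loose. Make all invalid seeds loose.
- **(T4)** Push flow around a cycle of seeds, without increasing $\Phi$, until some amount reaches $0$ or $2g_e$.
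- **(T5)** If $u,v$ are separated in $F$, add amount $g_0$ on both $(u,v)$ and $(v,u)$, and apply (T3).

**Blocks.** In a tidy flow, $F$ is a spanning tree. Choose at most $N/P$ *terminals* whose deletion leaves components with at most $P$ vertices. Also make every owner of $P$ seeds a terminal.

Identify all terminals in $F$ and take a maximum-grade spanning tree of the resulting graph. This gives each vertex a path to a terminal, called its *stem*. The subtrees hanging from terminals, called *branches*, have at most $P$ vertices.

Pack the branches at each terminal into *blocks* of at most $2P$ vertices, all but one having at least $P$. Each terminal also forms a block by itself. There are at most $5N/P$ blocks. Each is a node of the run, *anchored* at its terminal.

To *dissolve* a block is to give each of its vertices a fresh node, anchored at that vertex. These vertices are then *free*. The old node and its arcs remain in the run.

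**Options.** Every ordered pair of distinct vertices $(u,v)$ is a *forward* option with base cost $\chi(u,v)$. Each stored arc $e$ from $v$ to $u$ with $x_e\ge g_0$ gives a *backward* option from $u$ to $v$. This option removes flow from $e$ and has base cost
$$-\chi(v,u)+4\nu/\bar x_e,\qquad \bar x_e=\lfloor x_e\rfloor_2 .$$

An option joins the current nodes of its ends. Its *route* descends the stem of $u$ and ascends the stem of $v$. Stems of free vertices are omitted, and common parts cancel. Crossing strut $a$ along its orientation adds $\chi_a+\nu d_a/g_a$ to the option's cost. Crossing against its orientation subtracts that amount.

Let $g$ be the lowest grade on the route, with $g=\infty$ for an empty route. The *limit* of the option is $\lambda=\gamma g$ if it is forward and $\lambda=\gamma\bar x_e$ if it is backward.

**Algorithm 3 (halving by blocks).** Start with all arcs loose.

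1. Tidy the flow, form blocks and start a run.
2. Examine an option with reduced cost $s$. If its ends share a node, settle it when $s\ge0$. Otherwise let $l$ be its level, and settle it when $s\ge\sigma\tau_l$.
3. If it remains unsettled, perform a round with one request.
   - If its nodes differ and $q_l\le\lambda$, request a spring of weight 1. Dissolve any block that has now received $D$ springs.
   - Otherwise request an offer of capacity $\lambda$, with cost discounted by $\beta\gamma\nu/\lambda$. Dissolve any blocks at its ends.

   The request uses the old nodes. In the same round, *release* each backward option whose ends have both become free: add it as a plain arc of capacity $\bar x_e/2$, and never examine it again.
4. Repeat Steps 2–3 until the run ends. If it does not succeed, return the stored flow unchanged.
5. On success, *realize* the run by applying each flow along its option and route. Cancel the remaining imbalances by direct loose arcs between anchors. Forward offers become seeds of grade $g$, owned by an end whose stem contains a lowest-grade strut of the route. Other forward flows become loose. Go to Step 1.

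**Proposition 3.3.** *Given a transport flow with $O(N)$ arcs and gap at most $G$, Algorithm 3 returns one with gap at most $G/2$, unless a randomized step fails. It uses $\widetilde O(N^2)$ operations and $O(N)$ words.*

Combining the two algorithms gives our main result, stated without normalization.

**Theorem 3.4.** *For all $n,m$ and $0<\varepsilon\le\|C\|_\infty/2$, LSP computes, with probability at least $1-1/(n+m)$, an $\varepsilon$-solution of (1) with at most $n+m-1$ nonzero entries. It uses*
$$nm\,\log^{O(1)}\frac{(n+m)\|C\|_\infty}{\varepsilon}\quad\text{operations and}\quad O(n+m)\quad\text{words}.$$

**Corollary 3.5.** *If the costs are integers of size at most $W$ and the marginals are multiples of $1/W$, an exact optimum can be found with the same probability in $nm\log^{O(1)}((n+m)W)$ operations and $O(n+m)$ words.*

## 4 Implementation Details

This section proves Proposition 3.1(e) and describes the queues.

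### 4.1 Network Updates

In Step 1 of Algorithm 1, replace each spring by $O(1/\kappa)$ parallel arcs, one per linear piece of its objective. Represent $\|b\|_1$ by unit-cost arcs to and from a hub, with capacities too large to be reached. Frozen flows become demands. Apply Theorem 2.2 and normalize the hub's price to zero. Cut off each attempt at twice the expected time bound, and allow $O(\Lambda)$ attempts. This also bounds the memory used.

All capacities and breakpoints lie on a fixed grid of spacing $2^{-O(\Lambda)}$. Integrality keeps all flows on that grid. All costs are dyadic numbers with $O(\Lambda)$ bits. The constants here do not depend on the exponent in $Q$: we choose $\Lambda_0$ last, so that every fixed power of $\Lambda$ we use is at most $2^\Lambda$.

### 4.2 Walks and Queues

Store the mixtures in Step 4 of Algorithm 1 as a directed acyclic graph of size $O(LK+E)$. A reset changes one pointer. One sweep in creation order computes, for all walks, either the expected sum of given arc values or the expected value of a function of the endpoint.

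These sweeps give the counters, defects and sketches $Ap_v$. Declare a pair close when Theorem 2.3 estimates $\|p_v-p_{v'}\|_1$ to be at most $3/4$. The matrix $A$ is fresh in each round, so $O(\Lambda)$ rows suffice for all pairs and layers.

Sweeps form convex combinations, so $O(\Lambda)$-bit arithmetic gives negligible additive error. Round counters and defects upward. A reset then removes true defect at least $1/9$.

A queue holds nodes, parcels or vertices, each at most once, together with a cursor through the options of the element being processed. That element may re-enter the queue. Only budgets from which weight has been spent are stored. All of this takes $O(N)$ words.

## 5 Discussion

The running time is optimal up to logarithmic factors at high accuracy. Take uniform marginals and an all-ones cost matrix with one zero at a uniformly random position. For $\varepsilon<1/(2n)$, an $\varepsilon$-solution puts more than half a row's mass on the zero. A coupling has at most $n$ such entries. An algorithm making $t$ evaluations therefore succeeds with probability at most $(t+n)/(nm)$.

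Several ingredients come from earlier work:

- The marginal penalty appears in [14], and cycle canceling is used for sparse recovery in [2].
- The quadratic penalty on relative flow follows affine scaling [8]. Charging $\ell_1$ movement to progress is central to [6].
- The entropy argument for averaged walks comes from the cut-matching game [16]. Multiple layers per scale resemble spanner bundles [17].
- Adding and discarding barrier terms goes back to [22]. Graph connectivity is used to detect price changes in [3].
- Working with tree pieces and a small core is familiar from [20, 21].

What we add is the stability mechanism of Proposition 3.1, the weighted batches, and the potential (2).

## Limitations and Future Work

**Practical performance.** The logarithmic exponents are large, and LSP is sequential. We report no experiments and claim no practical advantage over LAMP. The convergence of LAMP's own unregularized iterates is not addressed.

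**Subroutines.** The polylogarithmic bound uses the recent preprint [23]. The proofs need only $Q=2^{o(\Lambda)}$ and lose a polynomial in $Q$. Using [6] instead multiplies the time by $N^{o(1)}$ and leaves the space at $O(N)$. We do not give a deterministic version.

## Appendix A. Literature Review

The table assumes $\|C\|_\infty=1$ and excludes storage of $C$.

| Algorithm | Operations | Space |
|---|---|---|
| Sinkhorn [9] | $\widetilde O(nm\varepsilon^{-2})$ | $O(N)$ |
| Dual extrapolation [2, 14] | $\widetilde O(nm\varepsilon^{-1})$ | $O(N)$ |
| LAMP [5] | $\widetilde O(nm\varepsilon^{-1})$ | $O(N)$ |
| Capacity scaling [10], with cycle canceling | $\widetilde O(N^3)$ | $O(N)$ |
| Cost scaling [11], assignment only | $\widetilde O(N^{5/2})$ | $O(N)$ |
| Streaming interior point [4] | $\widetilde O(nmN)$ | $\widetilde O(N^{3/2})$ |
| Interior point [3] | $\widetilde O(nm+N^{3/2})$ | $\Omega(nm)$ |
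| Potential refinement [23] | $\widetilde O(nm)$ | $\Omega(nm)$ |
| **LSP (this work)** | $\widetilde O(nm)$ | $O(N)$ |

Among other combinatorial methods, [18] takes $O(N^2/\varepsilon+N/\varepsilon^2)$ time, and [12] takes almost-linear time on dense graphs. Recent practical solvers with linear memory include [7] and [15]. The latter is exact but does not bound its number of pricing passes.

## Appendix B. Deferred Proofs

**Proof of Lemma 2.1.** Delete the excess in overfull rows, then in overfull columns. The deleted mass is at most half the sum of the two marginal errors. Refill the deficits greedily, using at most $N$ entries, each of cost at most 1.

Now insert the entries into a forest one at a time. Cancel each resulting cycle in a direction that does not increase cost. A path has at most $2m$ edges, so with parent pointers each insertion, cancellation and rerooting takes $O(m)$ operations. ∎

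To prove Proposition 3.1, let $k$ be the total weight of springs created, $R$ the weight broken, and $Z$ the number of resets. Let $M$ be the sum over all rounds of $\sum_a\omega_a|z_a-z_a^{\rm old}|$ from Step 1.

**Lemma B.1.** *The following hold.*

*(i) For every spring $a$, the expected numbers of crossings of $a$ by the walks $W_v$ sum to at most $\omega_a$.*

*(ii) $Z\le9(k/h+R)$ and $k\le h(LK+R)$.*

*(iii) If $v,v'$ are close in a layer, their walks can be coupled so that the following good event has probability at least $1/4$: they end at the same node, and each uses fewer than $h$ springs, all intact.*

*Proof.* The sum in (i) equals $\omega_a$ at creation. Later updates mix the walks by a doubly stochastic matrix, which preserves it. Resets can only decrease it.

By the same accounting, the total defect ever introduced is at most $k/h+R$. This bounds $Z$.

For a new spring joining $v,v'$, Pinsker's inequality gives
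$$2H\Big(\frac{p_v+p_{v'}}2\Big)-H(p_v)-H(p_{v'})\ge\mathrm{TV}(p_v,p_{v'})^2\ge\frac1{16}.$$
The new $p_v$ is a convex combination of the old $p_v$ and these midpoints, with coefficient $\omega_a$ on the midpoint for $a$. By concavity, mixing has raised the total entropy by at least $k/16$. The total is at most $LK\ln K$, and a reset loses at most $\ln K$. Since $16\ln K\le h/20$,
$$k\le\frac h{20}\big(LK+9k/h+9R\big),$$
which implies (ii).

For (iii), a maximal coupling makes the endpoints agree with probability at least $1/2$. By Markov's inequality and the defect bound, each walk is too long or contains a broken spring with probability at most $1/8$. ∎

Every subgradient of $\psi$ at $z$ is within $\kappa$ of $z$, and the movement penalty contributes at most $\kappa$. The optimality conditions in Step 1 therefore give
$$|s_a/\tau_l+z_a|\le2\kappa\qquad\text{for every intact spring }a\text{ in layer }l. \tag{3}$$

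**Lemma B.2.** *After $t$ rounds, $S\ge J+\mu(R/8+\kappa M-2\sigma t)$.*

*Proof.* We construct a competitor for Step 1, using the previous prices. Send $\omega_aq_l$ through each non-loop request, and fill each offered loop. New springs then have zero strain. Additional plain arcs carry no flow.

If $l\le\Gamma$, leave the resulting imbalance in place. The increase in $\Psi$ is at most
$$\omega_aq_l(\chi_a+2)/\mu\le\omega_a(s_a+4)/\tau_1=\omega_a(s_a/\tau_l+\sigma).$$

If $l>\Gamma$, the ends are close in each of the layers $l-\Gamma,\dots,l-1$. In each of these layers, return amount $\omega_aq_l/\Gamma$ along the concatenated walks of Lemma B.1(iii), averaged conditionally on the good event.

Each such layer $l'$ has $q_{l'}\ge q_l/2$. By Lemma B.1(i), the conditional expected number of crossings of an old spring $e$ is at most $4\omega_e$. The batch has weight at most 1, so these returns together satisfy
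$$|\Delta z_e|\le8/\Gamma=\kappa,\qquad \sum_e\omega_e|\Delta z_e|\le4h\sum_{a:\,l>\Gamma}\omega_a.$$
In particular, they respect capacities.

These requests and their returns form a circulation, so we may evaluate their cost with reduced costs. Per unit of $\omega_e|\Delta z_e|$, equation (3) contributes at most $2\kappa$. The difference between the slope of $\psi$ and the old $z_e$ contributes at most $2\kappa$. The movement penalty contributes $\kappa$. The returns thus cost at most $20h\kappa\le\sigma$ per unit of requested weight.

Hence the minimum in Step 1 exceeds the old $\Psi$ by at most $2\sigma$ minus the batch's profit divided by $\mu$. Breaking a spring then lowers $\Psi$ by at least $\omega_a/8$. Sum over the rounds and use $\Psi\ge-S/\mu$. ∎

**Proof of Proposition 3.1.** (a) Admissibility gives $k+J/\mu\ge t$. The two lemmas imply
$$\frac S\mu\ge\frac J\mu+\frac k{8h}-\frac{LK}8-\frac t{32h}\ge\frac{3t}{32h}-\frac{LK}8.$$
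This exceeds $LK$ at $t=T$. The second claim follows from Lemma B.2 and $2\sigma T=LK/2$.

(b) Complementary slackness on the hub arcs gives $\|y\|_\infty\le1$ and $\langle y,b\rangle=-\|b\|_1$. This proves the identity for $S$. Complementary slackness also covers the arcs that were plain in Step 1. A spring with positive flow, including one that has just broken, satisfies $s_a/\tau_l\le2\kappa-z_a$. Hence
$$s_af_a\le\mu\omega_a(1+z_a)(2\kappa-z_a)\le\mu\omega_a.$$

(c) For $l=1$, the change is at most $4=\sigma\tau_1$. Otherwise, consider the two walks in layer $l-1$ at the earlier time. Since then, neither has been reset and each counter has grown by less than $1/32$.

Each earlier walk has therefore remained a mixture component of the current walk, with weight at least $1/2$. So the expected total along it of subsequent strain changes divided by $\kappa$, plus subsequent breaks, is at most $1/16$.

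By Markov's inequality and Lemma B.1(iii), with probability at least $1/4-2/16>0$ the good event holds and both totals are below 1. There is thus a walk from $v$ to $v'$ with fewer than $2h$ springs, all still intact, whose strains have changed by at most $2\kappa$ in total. Applying (3) at both times bounds the change in $y_v-y_{v'}$ by
$$(8h\kappa+2\kappa)\tau_{l-1}\le\sigma\tau_l.$$

(d) Before success, Lemma B.2 gives $R/8+\kappa M\le3LK/2$. By Lemma B.1(i), the counters have grown by $O(M/\kappa+R+k)$ in total. The number of flags is $O(Z+M/\kappa+R+k)=\widetilde O(K)$. ∎

**Proof of Theorem 3.4.** If $N<2P^2$, use capacity scaling [10]. It makes $O(N\Lambda)$ shortest-path augmentations, each taking $O(N^2)$ operations and $O(N)$ words. Support arcs have zero reduced cost, so canceling cycles after each augmentation keeps the support a forest and preserves the optimality conditions. The time is $\Lambda^{O(1)}$.

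Otherwise, start with a greedy coupling and $G=1$, and perform $O(\Lambda)$ halvings. Use Algorithm 2 if $n\ge64Pm$. Use Algorithm 3 if $n<64Pm$, in which case $N^2=\widetilde O(nm)$. Convert the result to a coupling and apply Lemma 2.1 with the original marginals.

There are $\widetilde O(N)$ rounds in total, so Proposition 3.1(e) and a union bound give the success probability. Abort if a resource bound is exceeded, which can happen only after a randomized step fails. ∎

**Proof of Corollary 3.5.** By leaf elimination, every entry of a forest-supported coupling is a multiple of $1/W$. So are its cost and OPT. Take $\varepsilon=1/(2W)$. ∎

## Appendix C. Analysis of Algorithm 2

**The run is well defined.** There are at most $T/\omega_0\le n/Q$ arcs, and hence at most $3n$ parcels. At most $m+3n/\lceil n/m\rceil\le K$ nodes are opened.

Every budget in layer $L$ is below $1/n\le\omega_0$. That layer stays empty, so levels exist. Every option has $|s|\le3<\tau_1$, so the layer $l'$ exists. An offer of weight $\omega$ has profit at least $\omega\mu$, so every full batch is admissible.

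**Resources.** The network occupies $(K+n/Q)Q=O(n)$ words. A node is the head of at most $3n$ options and the tail of at most $\lceil n/m\rceil K=O(n)$ options. A new parcel has at most $K$ options. Each examination settles an option or starts a round. By Proposition 3.1(d)–(e), a run takes $\widetilde O(nm)$ operations.

Each replacement of $X$ gains at least $\mu LK=G/\Lambda^{O(1)}$. There are therefore $\widetilde O(1)$ runs.

**Correctness.** The matrix $X'$ is nonnegative, has row marginal $r$, and satisfies
$$\|\mathbf c(X')-c\|_1\le\|b\|_1,\qquad \langle C,X\rangle=\langle C,X'\rangle+S+\|b\|_1. \tag{4}$$
By Lemma 2.1, $\mathrm{Round}(X')$ improves on $X$ by at least $S+\|b\|_1/2$. In the last run this quantity is below $\mu LK$, so that run ended with an empty queue. Also $S\ge-\mu LK/2$, whence $\|b\|_1\le3\mu LK$.

Apply Proposition 3.1(c) from the time each option was last settled. Either its final reduced cost is nonnegative, or it is at least $-3\tau_{l'}$ for a layer $l'$ in which its parcel's budget is exhausted. If that parcel has initial mass $w$ and has requested total weight $\theta$, exhaustion gives
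$$w\tau_{l'}\le2L\mu(\theta+\omega_0). \tag{5}$$

Let $Y_j$ be the largest price of an open copy of column $j$, and put $\pi_i=\min_j(C_{ij}-Y_j)$. Weak duality gives $\langle r,\pi\rangle+\langle c,Y\rangle\le\mathrm{OPT}$.

Define the *regret* of a unit of row $i$ at a copy $v$ of column $j$ to be $C_{ij}-y_v-\pi_i$. At a parcel's own node, this is the largest violation $\max(0,-s)$ among its options. Moving the unit along a spring adds $s_a$.

All mass of $X'$ is either at its parcel's node or has moved along an intact spring. The total requested weight, including the discarded batch, is at most $T$. By (5) and Proposition 3.1(b), the total regret satisfies
$$\mathcal R\le6L\mu(T+3n\omega_0)+\mu T\le43LTQ\mu.$$
Since $y_v\le Y_j$ for each copy $v$ of $j$, and $\|Y\|_\infty\le1$,
$$\langle C,X'\rangle\le\mathcal R+\langle r,\pi\rangle+\langle\mathbf c(X'),Y\rangle\le\mathcal R+\mathrm{OPT}+\|b\|_1.$$
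With (4), the gap of $X$ is at most $\mathcal R+7\mu LK\le50LTQ\mu\le G/2$. This proves Proposition 3.2. ∎

## Appendix D. Analysis of Algorithm 3

**Lemma D.1.** *Tidying never increases $\Phi$. Moves (T1), (T3) and (T5) each lower it by at least $\delta/2$. In a tidy flow, each kind of arc forms a forest, $F$ is spanning, and $|d_a|<1/2$. An arc whose ends are separated in $F_{>g}$ has amount less than $2g$.*

*Proof.* We first record an invariant. At most $2N$ seeds are present, even just after a run is realized. While all grades are at most 4, each logarithm in (2) is at most $4\Lambda$, so
$$\Phi\ge\mathrm{cost}(x)/\nu-N. \tag{6}$$
Any such flow with $\Phi\le(\mathrm{OPT}+G)/\nu+N$ has cost at most 3. Its arcs that are not row-to-column carry at most 3 in total, so every amount is at most 4. Consequently (T3) creates no grade above 4. The decreases proved here and in Lemma D.3 maintain this invariant by induction.

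Move (T1) lowers $\Phi$ by at least $1/8-4\Lambda\delta=1/16$. It only shrinks components, so seeds stay valid.

Moves (T2) and (T4) are possible because their objectives are linear along a cycle. For a consistently oriented loose cycle, decrease the flow, using $\chi\ge0$. A valid seed that reaches $2g_e$ qualifies for (T3).

Move (T3) raises the sum of logarithms in (2) by at least 1. Consider a seed that becomes loose. Its owner lay in a component of some $F_{>g'}$ that had at most $P$ vertices and contained an end of the new strut. For each end, these components are nested. There are thus at most $2P$ such owners and $2P^2$ such seeds. Losing their terms costs at most $4P^2\beta=\delta/4$. Move (T5) costs a further $2g_0/\nu=\delta/4$ at most.

The remaining claims hold because no move applies. In particular, a non-strut of amount at least $2g$ with ends separated in $F_{>g}$ would qualify for (T3). A strut with such ends has grade at most $g$. ∎

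**Lemma D.2.** *Suppose the lowest grade $g$ on an option's route occurs on the stem of its end $u$. Then the component of $u$ in $F_{>g}$ has at most $P$ vertices and misses the other end. Consequently, every option has $\lambda\le\gamma g$.*

*Proof.* A maximum spanning tree maximizes the lowest grade on the path from $u$ to the terminals. So this component contains no terminal.

All its struts belong to that spanning tree. Indeed, an omitted strut would close a cycle of grades above $g$, and every cycle passes through the identified terminals. The component therefore lies in the branch of $u$.

If the other end is outside the block of $u$, it is outside this component. If it is in the same block, the route is their path in $F$ and contains a strut of grade $g$. In both cases the ends are separated. For a backward option, Lemma D.1 now gives $\bar x_e\le g$. ∎

**Lemma D.3.** *Realizing a run after any round gives a transport flow with valid seeds. It changes $\Phi$ by at most $(-S+\mu LK/2)/\nu$.*

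*Proof.* A block receives at most $D$ requests before it dissolves. Each strut lies on stems of at most one block, and each request has capacity at most $2\lambda$. By Lemma D.2, the routes change the amount on strut $a$ by $\rho_ag_a$, where $|\rho_a|\le2\gamma D$.

A backward option gives at most $2D$ requests and one released arc. Together with the routes, these remove at most $(1/2+8\gamma D)x_e<x_e$ from its stored arc. All amounts thus remain nonnegative.

Each realized arc moves flow between the anchors of its nodes. The remaining imbalances can be canceled by at most $K$ arcs, at cost at most $\|b\|_1$.

New seeds are valid by Lemma D.2. Their owners were nonterminals, so they owned fewer than $P$ seeds. Each gains at most one, because its block dissolves.

Suppose backward options remove $\theta_ag_a$ from strut $a$. Then $0\le\theta_a\le1$, and its quadratic term changes by
$$\tfrac12(d_a+\rho_a-\theta_a)^2-\tfrac12d_a^2\le d_a\rho_a+\tfrac12\rho_a^2+2\theta_a.$$
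The terms $d_a\rho_a$ are exactly those included in the route costs.

Each unit removed from a stored arc pays a surcharge of at least $3\nu/\bar x_e$, even after a discount. For a strut, $\bar x_a\le g_a$, so this covers $2\theta_a$. For a seed, it covers the loss in the last sum of (2). The discount $\beta\nu/g$ on a forward offer is exactly the reward for its new seed. Therefore
$$\Delta\Phi\le-\frac S\nu+2N\gamma^2D^2=-\frac S\nu+\frac{\beta\gamma N}{16P^2}\le\frac{-S+\mu LK/2}\nu. \qquad ∎$$

**Proof of Proposition 3.3.**

*The run is well defined.* A non-loop offer has weight $\lambda/q_l<1$. Every offer has profit at least
$$\beta\gamma\nu-\mu\ge63PL\mu.$$
Thus all batches are admissible.

Before success, Proposition 3.1(a) gives $J\le3\mu LK/2$. There are therefore at most $1+K/(42P)$ offers, each opening at most $4P$ nodes. At most $2T/D$ blocks dissolve because of springs, opening at most $K/8$ nodes in total. Since $K\ge20P$, the number of nodes used is at most
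$$K/2+4P+K/10+K/8\le K.$$

By Lemma D.3 and Proposition 3.1(a), realizing an intermediate state would raise $\Phi$ by at most $\mu LK/\nu\le N$. Its amounts would be at most 4, as shown after (6). An intact spring in layer $L$ would have to be forward and carry at least $q_L/2>4$. So none exists. By Lemma B.1(iii), distinct nodes are not close in that layer, and levels exist.

*Resources.* The stored arcs form three forests, so at most $3K$ are released. Thus $E\le T+3K$, and the network uses $(T+4K)Q=O(N)$ words.

A flag or dissolution returns at most $2P$ vertices to the queue, each with $O(N)$ options. Routes have at most $2P$ struts. A run therefore takes $\widetilde O(N^2)$ operations.

By (6), $\Phi$ can fall by at most $G/\nu+N=O(N)$ during a halving. A successful run lowers it by at least $\mu LK/(2\nu)=N/\Lambda^{O(1)}$. Hence there are $\widetilde O(1)$ runs, and $O(N/\delta)$ moves of types (T1), (T3) and (T5).

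Every other move deletes an arc or leads to (T3), so there are $\widetilde O(N)$ moves in total. Each can be found and performed in $\widetilde O(N)$ operations and $O(N)$ words by considering one grade at a time. Giving (T2) priority keeps the list of arcs at size $O(N)$.

*Correctness.* Consider the last run, which ends with an empty queue and $S<\mu LK$. Let $Y_u$ be the price of the current node of $u$, plus the cost of descending its stem if $u$ is not free. An option from $u$ to $v$ has reduced cost equal to its base cost plus $Y_u-Y_v$.

Every unreleased option has nonnegative reduced cost. For distinct nodes this follows from Proposition 3.1(c). Within a block, reduced costs do not change. In particular,
$$\hat s(u,v):=\chi(u,v)+Y_u-Y_v\ge0$$
for all pairs. Also $\hat s(u,v)\le2$, because $\hat s(u,v)+\hat s(v,u)\le2$. By weak duality, the gap of the stored flow is at most $\sum_ex_e\hat s_e$. We bound each term.

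- If $x_e<g_0$, it is at most $2g_0\le\nu$.
- If the backward option of $e$ is unreleased, then $\hat s_e\le4\nu/\bar x_e$, so it is at most $8\nu$.
- If that option was released as arc $a$, then $\hat s_e=4\nu/\bar x_e-s_a$. When $s_a<0$, this arc is full and $f_a\ge x_e/4$. So the term is at most $8\nu+4(-s_af_a)$.

No arc is frozen. By Proposition 3.1(b), the sum of $-s_af_a$ over the released arcs is at most $S+\mu T\le2\mu T$. There are at most $3N$ stored arcs, so the gap is at most
$$24N\nu+8\mu T\le25N\nu\le G/2. \qquad ∎$$
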